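\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathtt{I}}
\newcommand{\II}{\mathtt{II}}
\newcommand{\III}{\mathtt{III}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Strong nudging of Gray--Scott dynamics]{Scaled copies and a universal threshold in strong nudging of Gray--Scott dynamics}
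\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nudging the Gray--Scott model with cell averages of the reactant $u$ alone has been reported to miss the true dynamics. We ask what the nudged model converges to, and what changes when a fraction $\theta\in[0,1)$ of each correction added to $u$ is withdrawn from the unobserved autocatalyst $v$. We work on a rectangle, with exact data, a sufficiently large gain and a sufficiently fine observation grid. No relation between gain and grid is required.
There are two main results. (i) Consider bounded initial guesses that satisfy a one-sided bound, which the zero guess always does. If $\theta>1/2$, the nudged solution converges exponentially to the true state $(u,v)$. If $\theta<1/2$, it approaches $(u,\frac{\theta}{1-\theta}v)$, up to an error that vanishes as the gain grows and the grid is refined. For $0<\theta<1/2$ it thus follows the right pattern with the wrong amplitude. (ii) If $\theta<1/2$ and $v$ does not die out, the true trajectory is linearly unstable for the nudged model, and only a meagre set of initial guesses synchronizes. This includes the standard scheme $\theta=0$. The threshold $1/2$ is the same for all coefficients and for all such trajectories, steady or not.
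\end{abstract}

\maketitle

% ===========================================================================
\section{Introduction}\label{sec:intro}
% ===========================================================================

We study the \emph{Gray--Scott model} when it is driven by coarse measurements of its reactant. On a rectangle $D\subset\RR^2$, the concentration $u(t,x)$ of the reactant and the concentration $v(t,x)$ of the autocatalyst solve
\begin{equation}\label{eq:gs}
\left\{
\begin{aligned}
\partial_t u&=d_u\Delta u-uv^2+F(1-u),\\
\partial_t v&=d_v\Delta v+uv^2-(F+k)v,
\end{aligned}
\right.
\end{equation}
with homogeneous Neumann boundary conditions and initial data $(u_0,v_0)$. The diffusivities $d_u,d_v$, the feed rate $F$ and the removal rate $k$ are arbitrary positive constants. We call them the \emph{coefficients}, and we write $\kappa\coloneqq F+k$.

The kinetics go back to Gray and Scott \cite{GS}, and the simulations of Pearson \cite{Pearson} made \eqref{eq:gs} a standard model for spots, labyrinths and irregular patterns. The details of a pattern depend on an initial state that is seldom known, so a forecast has to be corrected with data. The nudging algorithm of Azouani, Olson and Titi \cite{AOT} does so by adding to a copy of the model a feedback proportional to the observed misfit. Sufficient conditions for its convergence are known for abstract semilinear parabolic equations \cite{DHPZ}, and for two-dimensional flows of which one velocity component is observed \cite{FLT,Gantumur}. For the one-dimensional Gray--Scott system, synchronization and state estimation with finitely many sensors were studied in \cite{KTP,FSM}.

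Our starting point is the work of Randrianasolo \cite{R}, who nudges \eqref{eq:gs} with cell averages. The convergence proofs there bound the gains of both species from below. The experiments show that data on $v$ alone recover a labyrinthine pattern, whereas data on $u$ alone do not, and the paper asks when a single species suffices. We look at the failure itself. \emph{When the model is forced to agree with the reactant data, what does its autocatalyst converge to, and how does this depend on where the added reactant is taken from?}

Let $\mI_H$ denote averaging over the squares of a grid of side $H$. We consider the nudged system
\begin{equation}\label{eq:nudged}
\left\{
\begin{aligned}
\partial_t\tu&=d_u\Delta\tu-\tu\tv^2+F(1-\tu)+\mu\,\mI_H(u-\tu),\\
\partial_t\tv&=d_v\Delta\tv+\tu\tv^2-\kappa\tv-\theta\mu\,\mI_H(u-\tu)+\nu\,\mI_H(v-\tv),
\end{aligned}
\right.
\end{equation}
with Neumann conditions, $\mu>0$, $\nu\ge0$ and $0\le\theta<1$. The scheme of \cite{R} is the case $\theta=0$, with gains $(\mu_u,\mu_v)=(\mu,\nu)$. In general, a fraction $\theta$ of the added reactant is obtained by running the reaction backward, and the rest is supplied from outside. Our main interest is the case $\nu=0$, in which only $u$ is observed.

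A formal computation suggests the answer in that case. To hold $\tu$ at $u$, the feedback must compensate the excess consumption $u\tv^2-uv^2$. The second equation then becomes
\begin{equation}\label{eq:formal}
\partial_t\tv=d_v\Delta\tv-\kappa\tv+(1-\theta)u\tv^2+\theta uv^2 .
\end{equation}
Whatever the true trajectory is, \eqref{eq:formal} has the two solutions
\[
\tv=v\qquad\text{and}\qquad\tv=\frac{\theta}{1-\theta}\,v ,
\]
which cross at $\theta=1/2$.

We prove that this exchange governs \eqref{eq:nudged} at finite gain and finite resolution, for all time, once $m\coloneqq\min\{\mu,d_u/H^2\}$ is large. Theorem~\ref{thm:limit} concerns $\nu=0$ and bounded initial guesses that satisfy a one-sided bound. For $\theta>1/2$, the nudged solution converges to the truth. For $\theta<1/2$, it comes within $O(m^{-1}\log m)$ of the scaled copy $(u,\frac\theta{1-\theta}v)$. Every rate below $|1-2\theta|\kappa$ is achieved, in the maximum norm. The constants do not depend on the rectangle, and they depend on the truth only through an upper bound on $v$.

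Theorem~\ref{thm:failure} concerns all bounded guesses. If $\theta<1/2$, $\nu<(1-2\theta)\kappa$ and $v$ does not die out, then for large $m$ only a meagre set of guesses synchronizes. In particular, when $\mu_u$ is large and the grid is fine, the scheme of \cite{R} fails generically on every such trajectory, even with an additional fixed gain $\mu_v<F+k$. A lower bound on $\max\{\mu_u,\mu_v\}$, which is how the hypothesis is worded in the theorems of \cite{R}, therefore cannot replace the separate bounds used in their proofs.

Several ideas below have antecedents. Conditional Lyapunov exponents were introduced by Pecora and Carroll \cite{PC}. The endpoint $\theta=1$, which we leave aside, removes the unknown reaction rate as the reaction-invariant observers of Bastin and Dochain do \cite{BD,Dochain}. Feeding a misfit into unobserved variables is common in observer design; see \cite{KBP} for reaction-diffusion systems and \cite{BCR} for well-mixed reaction networks. The infinite-gain limit of diagonal nudging is treated in \cite{Carlson}, and $L^2$ estimates without an upper bound on the gain appear in \cite{DLR}. Convergence to a multiple of the driving state is called projective synchronization \cite{MR}. There the response is linear and the factor depends on the initial data, whereas here the gain selects it. Finally, the effect of rescaling a steady activator profile is a standard tool in the stability theory of spikes \cite{Wei}. We are not aware of earlier work that identifies the scaled copy, or that proves a sharp threshold or generic failure for nudging along arbitrary persistent Gray--Scott trajectories.

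Section~\ref{sec:prelim} fixes notation and collects comparison estimates along the truth. Section~\ref{sec:algorithm} proves a maximum-norm estimate for the cell-average feedback, uniform in $\mu$ and $H$, and uses it to reduce the error equations to a scalar equation. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:examples} checks their sharpness on explicit solutions, and Section~\ref{sec:conclusion} lists what remains open.

% ===========================================================================
\section{Preliminaries}\label{sec:prelim}
% ===========================================================================

This section recalls the linear theory that we need and describes the trajectories to be reconstructed.

\subsection{Functional setting and notation}

A norm without subscript is the norm of $L^\infty\coloneqq L^\infty(D)$, or the operator norm on that space. For pairs, $\Vert(e,f)\Vert\coloneqq\Vert e\Vert+\Vert f\Vert$. We write $\mC\coloneqq\mC(\overline D)$ for the continuous functions.

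The Neumann heat semigroup $S(t)=\e^{t\Delta}$ acts by even periodic extension to $\RR^2$, followed by convolution with the Gaussian kernel. Hence, with an absolute constant $C$,
\begin{equation}\label{eq:heat}
\Vert S(t)\phi\Vert\le\Vert\phi\Vert,\qquad \sqrt t\,\Vert\nabla S(t)\phi\Vert+t\,\Vert\Delta S(t)\phi\Vert\le C\Vert\phi\Vert .
\end{equation}
With a constant that depends on $D$, we also have
\begin{equation}\label{eq:smoothing}
\Vert S(t)\phi\Vert_{L^r}\le C_D\big(1+t^{-(1/p-1/r)}\big)\Vert\phi\Vert_{L^p},\qquad1\le p\le r\le\infty .
\end{equation}
For fixed $t>0$, the kernel of $S(t)$ lies between two positive constants.

All equations carry Neumann conditions. Solutions are understood through Duhamel's formula and are bounded on bounded time intervals. They are also weak solutions, so the comparison principle applies to scalar equations. We set
\[
\mL\coloneqq\partial_t-d_v\Delta+\kappa,\qquad G(t)\coloneqq\e^{-\kappa t}S(d_vt).
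\]
For a bounded function $a(t,x)$, we denote by $U_a(t,s)$ the evolution operator of the equation $\mL\phi=a\phi$. It preserves nonnegativity. Since $\mL v=uv^2$, we have $v(t)=U_{uv}(t,s)v(s)$.

\subsection{Reference solutions}

\begin{definition}
A \emph{truth with bound $M\ge1$} is a solution of \eqref{eq:gs} on $[0,\infty)$ with $0\le u\le1$ and $0\le v\le M$. It is \emph{persistent} if $\Vert v(t)\Vert$ does not tend to zero as $t\to\infty$.
\end{definition}

Any data with $0\le u_0\le1$ and $0\le v_0\in L^\infty$ generate a truth with some bound $M$. The inequalities $0\le u\le1$ and $v\ge0$ follow by comparison. Boundedness is classical \cite{HMP}, and it also follows from the proof of Theorem~\ref{thm:wellposed} below with $\mu=\nu=0$.

\begin{lemma}\label{lem:harnack}
\begin{enumerate}
\item[(i)] If $|a|\le B$, there is $c=c(B,d_v,D)\in(0,1]$ such that
\[
\min U_a(t,s)\phi\ge c\max U_a(t,s)\phi\qquad\text{for all }\phi\ge0\text{ and }t\ge s+1 .
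\]
\item[(ii)] A persistent truth with bound $M$ satisfies $u,v\ge c_*$ for $t\ge1$, where $c_*>0$ depends only on $M$, $D$ and the coefficients.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi=U_a(t-1,s)\phi\ge0$. By comparison, $\e^{-B}G(1)\psi\le U_a(t,s)\phi\le\e^{B}G(1)\psi$. The two-sided bound on the kernel of $G(1)$ gives (i).

If $\ell\coloneqq\Vert v(s)\Vert<\kappa$ for some $s$, then $\ell\e^{-(\kappa-\ell)(t-s)}$ is a supersolution of $\mL v=uv^2$, and $v\to0$. A persistent truth therefore has $\Vert v(t)\Vert\ge\kappa$ for all $t$. Part (i) with $a=uv$ gives $v\ge c\kappa$ for $t\ge1$. The lower bound on $u$ follows from $\partial_tu-d_u\Delta u\ge F-(F+M^2)u$.
\end{proof}

The potential $uv$ is neutral along a persistent truth, since $v$ itself is a bounded positive solution of $\mL\phi=uv\,\phi$. The next lemma shows that $\beta uv$ produces decay for $\beta<1$ and growth for $\beta>1$. It uses powers of a positive solution, as in the classical convexity argument for principal eigenvalues \cite{BNV}.

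\begin{lemma}\label{lem:powers}
Let $(u,v)$ be a truth with bound $M$, let $\delta>0$, and let $a$ be bounded on $[s,t]\times D$.
\begin{enumerate}
\item[(i)] If $0\le\beta\le1$ and $a\le\beta uv+\delta$, then
\[
\Vert U_a(t,s)\Vert\le(1+M/\delta)\,\e^{-((1-\beta)\kappa-2\delta)(t-s)} .
\]
\item[(ii)] If the truth is persistent, $s\ge1$, $1\le\beta\le2$ and $a\ge\beta uv-\delta$, then
\[
U_a(t,s)1\ge(c_*/M)^2\,\e^{((\beta-1)\kappa-\delta)(t-s)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $\psi=(v+\delta)^\beta$ and $\lambda=(1-\beta)\kappa-2\delta$. Concavity of the power and $u\le1$ give
\[
\mL\psi\ge\beta\,\frac{uv^2-\kappa v}{v+\delta}\,\psi+\kappa\psi\ge\big(\beta uv-\delta+(1-\beta)\kappa\big)\psi\ge(a+\lambda)\psi .
\]
So $U_a(t,s)\psi(s)\le\e^{-\lambda(t-s)}\psi(t)$. The claim follows from $\delta^\beta\le\psi\le(M+\delta)^\beta$.

For (ii), let $\psi=v^\beta$ and $\lambda=(\beta-1)\kappa-\delta$. Convexity gives $\mL\psi\le(\beta uv-(\beta-1)\kappa)\psi\le(a-\lambda)\psi$. So $U_a(t,s)\psi(s)\ge\e^{\lambda(t-s)}\psi(t)$, and we conclude with $c_*^\beta\le\psi\le M^\beta$.
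\end{proof}

% ===========================================================================
\section{Data assimilation algorithm}\label{sec:algorithm}
% ===========================================================================

We first study the linear feedback on the reactant. We then write the error equations of \eqref{eq:nudged} and remove from them the terms that contain the large gain $\mu$.

\subsection{Finite volume observations}

Let $\mT_H$ be a Cartesian partition of $D$ into squares of side $H$, and set
\[
\mI_H\phi\coloneqq\sum_{K\in\mT_H}\Big(\frac1{H^2}\int_K\phi\dd x\Big)\chi_K .
\]
This operator is an orthogonal projection in $L^2$ and a contraction in $L^\infty$. The Poincar\'e inequality on a square and the mean value theorem give
\begin{equation}\label{eq:approx}
\Vert\phi-\mI_H\phi\Vert_{L^2}\le\frac H\pi\Vert\nabla\phi\Vert_{L^2},\qquad\Vert\phi-\mI_H\phi\Vert\le2H\Vert\nabla\phi\Vert .
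\end{equation}
If $r>0$ does not exceed the sides of $D$, comparing $\phi$ with its mean over a square of side $r$ gives
\begin{equation}\label{eq:interp}
\Vert\phi\Vert\le2r\Vert\nabla\phi\Vert+r^{-1}\Vert\phi\Vert_{L^2}.
\end{equation}

We measure the strength of the feedback by
\[
m\coloneqq\min\{\mu,\,d_u/H^2\},\qquad\text{and we put}\qquad\eps_m\coloneqq m^{-1}\log m .
\]
Let $T(t)\phi$ be the solution of $\partial_te=d_u\Delta e-Fe-\mu\mI_He$ with $e(0)=\phi$. This equation has no maximum principle. The following estimate replaces it, and it holds however large $\mu H^2$ is.

\begin{proposition}\label{prop:feedback}
There are absolute constants $c_0,C_0>0$ such that, for all $\mu$, $H$, $t\ge0$ and $\phi\in L^\infty$,
\[
\Vert T(t)\phi\Vert+\int_t^\infty\mu\Vert\mI_HT(s)\phi\Vert\dd s\le C_0\e^{-c_0mt}\Vert\phi\Vert .
\]
\end{proposition}

\begin{proof}
The term $-Fe$ only contributes a factor $\e^{-Ft}$, so we drop it. Rescaling time by $m$ and space by $\sqrt{m/d_u}$, we may assume $d_u=m=1$. Then $\mu\ge1$, $H\le1$, and one of these two numbers equals $1$. Even reflection across a side of $D$ maps solutions to solutions, so we may also assume that both sides of $D$ have length at least $1$. Write $e(t)=T(t)\phi$ and $p=\mu\mI_He$.

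\textit{Short times.} Let $\omega\equiv1$ or $\omega(x)=\e^{-|x-x_0|}$ with $x_0\in D$, and set $\Vert\phi\Vert_\omega\coloneqq\Vert\omega\phi\Vert$. The even periodic extension of $\omega$ satisfies $\omega(x)\le\e^{|x-y|}\omega(y)$. Therefore
\[
\Vert S(t)\phi\Vert_\omega+\sqrt t\,\Vert\nabla S(t)\phi\Vert_\omega+\Vert\mI_H\phi\Vert_\omega\le C\Vert\phi\Vert_\omega\qquad(0<t\le1).
\]
For $\tau\le1$, consider the finite quantities
\[
\I\coloneqq\sup_{t\le\tau}\Vert e(t)\Vert_\omega,\qquad\II\coloneqq\int_0^\tau\Vert\nabla e\Vert_\omega\dd t,\qquad\III\coloneqq\int_0^\tau\Vert p\Vert_\omega\dd t .
\]
Duhamel's formula for $\partial_te=\Delta e-p$ gives $\I\le C(\Vert\phi\Vert_\omega+\III)$ and $\II\le C\sqrt\tau(\Vert\phi\Vert_\omega+\III)$.

If $\mu=1$, then $\III\le C\tau\,\I$. If $H=1$, we apply $\mu\mI_H$ to the equation and obtain
\[
p(t)=\mu\e^{-\mu t}\mI_H\phi+\int_0^t\mu\e^{-\mu(t-s)}\mI_H\Delta e(s)\dd s .
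\]
The divergence theorem on each cell gives $\Vert\mI_H\Delta e\Vert_\omega\le C\Vert\nabla e\Vert_\omega$. Hence $\III\le C(\Vert\phi\Vert_\omega+\II)$, with $C$ independent of $\mu$. In both cases $\III\le C\Vert\phi\Vert_\omega+C\sqrt\tau\,\III$. We can thus fix absolute constants $\tau\in(0,1]$ and $C_1\ge1$ such that
\begin{equation}\label{eq:short}
\I+\II+\III\le C_1\Vert\phi\Vert_\omega .
\end{equation}
By iteration, $\Vert T(t)\phi\Vert_\omega\le C_1\e^{Lt}\Vert\phi\Vert_\omega$ for all $t$, with $L=\tau^{-1}\log C_1$.

\textit{Decay with an $L^2$ norm on the right.} By \eqref{eq:approx} and orthogonality, $\Vert\nabla e\Vert_{L^2}^2+\mu\Vert\mI_He\Vert_{L^2}^2\ge\Vert e\Vert_{L^2}^2$. Thus $\Vert e(t)\Vert_{L^2}\le\e^{-t}\Vert\phi\Vert_{L^2}$. We use \eqref{eq:short} with $\omega\equiv1$, then \eqref{eq:interp}, then \eqref{eq:short} again, to get
\[
\Vert e(t+\tau)\Vert\le\frac{C_1}\tau\int_t^{t+\tau}\Vert e(s)\Vert\dd s\le\frac{2rC_1^2}\tau\Vert e(t)\Vert+\frac{C_1}r\,\e^{-t}\Vert\phi\Vert_{L^2}.
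\]
Choosing $r=\tau/(4C_1^2)$ and iterating, we find absolute constants $c,C>0$ with
\begin{equation}\label{eq:L2right}
\Vert T(t)\phi\Vert\le C\e^{-ct}\big(\Vert\phi\Vert+\Vert\phi\Vert_{L^2}\big).
\end{equation}

\textit{Localization.} Fix $x_0\in D$ and $t>0$. Write $\phi=\phi_1+\phi_2$, where $\phi_1$ is the restriction of $\phi$ to the disc $|x-x_0|\le(L+1)t$. Then $\Vert\phi_1\Vert_{L^2}\le Ct\Vert\phi\Vert$, and we apply \eqref{eq:L2right} to $\phi_1$. The weighted estimate gives $|(T(t)\phi_2)(x_0)|\le C_1\e^{-t}\Vert\phi\Vert$. Hence
\[
\Vert T(t)\Vert\le C(1+t)\e^{-ct}+C_1\e^{-t}.
\]
Finally, \eqref{eq:short} gives $\int_t^\infty\Vert p\Vert\dd s\le C_1\sum_{j\ge0}\Vert e(t+j\tau)\Vert$, which decays in the same way.
\end{proof}

\subsection{Continuous data assimilation and its error equations}

We write $X=(\tu,\tv)$ for a solution of \eqref{eq:nudged}, and we call $X(0)=(\tu_0,\tv_0)$ its \emph{guess}. We assume no sign for $\tu$ or $\tv$. The truth is itself a solution of \eqref{eq:nudged}.

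\begin{definition}
A guess \emph{synchronizes} if $\Vert\tu(t)-u(t)\Vert_{L^2}+\Vert\tv(t)-v(t)\Vert_{L^2}\to0$ as $t\to\infty$.
\end{definition}

The difference $(e,f)=X_1-X_2$ of two solutions of \eqref{eq:nudged} satisfies
\begin{equation}\label{eq:error}
\left\{
\begin{aligned}
\partial_te&=d_u\Delta e-Fe-\mu\mI_He-N,\\
\mL f&=\theta\mu\mI_He-\nu\mI_Hf+N,
\end{aligned}
\right.
\end{equation}
where
\begin{equation}\label{eq:ab}
N=\tu_1\tv_1^2-\tu_2\tv_2^2=af+be,\qquad a=\tu_2(\tv_1+\tv_2),\qquad b=\tv_1^2 .
\end{equation}
The linearization of \eqref{eq:nudged} along $X$ is the same system, with $a$ and $b$ evaluated at $X_1=X_2=X$.

The next lemma is the rigorous form of the computation that led to \eqref{eq:formal}. Set $m_*\coloneqq\max\{3,2\kappa/c_0\}$.

\begin{lemma}\label{lem:reduction}
Let $m\ge m_*$, and let $(e,f)$ solve \eqref{eq:error} for $t\ge s$ with a bounded function $N$. Define $z$ by
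\begin{equation}\label{eq:z}
\mL z=(1-\theta)N-\nu\mI_Hf,\qquad z(s)=f(s)+\theta e(s).
\end{equation}
Put $w\coloneqq f-z$ and $\eta\coloneqq\Vert e\Vert+\Vert w\Vert$. Then
\begin{equation}\label{eq:eta}
\eta(t)\le\Gamma(t-s)\Vert e(s)\Vert+\int_s^t\Gamma(t-r)\Vert N(r)\Vert\dd r,\qquad\Gamma(t)\coloneqq C_2\e^{-\kappa t}\Big(\frac1{1+mt}+\frac1m\Big),
\end{equation}
where $C_2$ depends only on the coefficients.
\end{lemma}

We will use the immediate bounds
\begin{equation}\label{eq:Gamma}
\Gamma(t)\le2C_2\e^{-\kappa t},\qquad\int_0^\infty\Gamma\dd t+\sup_{t\ge1}\Gamma(t)\le C\eps_m .
\end{equation}

\begin{proof}
We take $s=0$ and define
\[
R(t)\coloneqq\int_0^tG(t-r)\,\mu\mI_HT(r)\dd r-G(t).
\]
We insert Duhamel's formula for $e$ into that for $f$, and subtract that for $z$. The result is
\[
e(t)=T(t)e(0)-\int_0^tT(t-r)N(r)\dd r,\qquad w(t)=\theta R(t)e(0)-\theta\int_0^tR(t-r)N(r)\dd r .
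\]
It thus suffices to show that $\Vert T(t)\Vert+\Vert R(t)\Vert\le\Gamma(t)$.

Let $\Vert\phi\Vert=1$ and $p(r)=\mu\mI_HT(r)\phi$. Since $c_0m\ge2\kappa$, Proposition~\ref{prop:feedback} and an integration by parts give
\begin{equation}\label{eq:weightedT}
\e^{\kappa t}\Vert T(t)\phi\Vert+\int_t^\infty\e^{\kappa r}\Vert p(r)\Vert\dd r\le2C_0\e^{-c_0mt/2}.
\end{equation}
This is the required bound for $T$. It also shows that $\e^{\kappa t}\Vert R(t)\Vert\le2C_0+1$, which suffices when $mt\le1$. For $0<r<t$, we have in $L^2$
\[
\frac{\dd}{\dd r}\,G(t-r)T(r)\phi=\big((d_u-d_v)\Delta+k\big)G(t-r)T(r)\phi-G(t-r)p(r).
\]
Integration over $(0,t/2)$ yields
\[
R(t)\phi=\int_{t/2}^tG(t-r)p(r)\dd r-G(\tfrac t2)T(\tfrac t2)\phi+\int_0^{t/2}\big((d_u-d_v)\Delta+k\big)G(t-r)T(r)\phi\dd r .
\]
By \eqref{eq:heat} and \eqref{eq:weightedT}, $\e^{\kappa t}\Vert R(t)\phi\Vert\le C\e^{-c_0mt/4}+C(1+t^{-1})/m$. This suffices when $mt\ge1$.
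\end{proof}

On a bounded time interval, the error system is therefore close to a scalar equation.

\begin{lemma}\label{lem:step}
Let $m\ge m_*$ and $\tau\ge1$. Let $(e,f)$ solve \eqref{eq:error} on $[s,s+\tau]$ with $N=af+be$, where $|a|,|b|\le B$. Put $E\coloneqq\Vert e\Vert+\Vert f\Vert$ and $\hat a\coloneqq(1-\theta)a-\nu$. Then $E(t)\le C_\tau E(s)$ on $[s,s+\tau]$, and
\[
\Vert e(s+\tau)\Vert+\big\Vert f(s+\tau)-U_{\hat a}(s+\tau,s)\big(f(s)+\theta e(s)\big)\big\Vert\le C_\tau m^{-1/2}E(s).
\]
The constant $C_\tau$ depends only on $\tau$, $B$, $\nu$ and the coefficients.
\end{lemma}

\begin{proof}
By \eqref{eq:z}--\eqref{eq:Gamma}, we have $E(t)\le\Vert z(t)\Vert+\eta(t)\le CE(s)+C\int_s^tE\dd r$. The Gronwall inequality gives the first claim. Then \eqref{eq:eta}, \eqref{eq:Gamma} and \eqref{eq:heat} give
\[
\eta(s+\tau)+\int_s^{s+\tau}\eta\dd t\le C_\tau\eps_mE(s),\qquad\Vert\nabla z(t)\Vert\le C_\tau(t-s)^{-1/2}E(s).
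\]
We rewrite \eqref{eq:z} as
\[
\mL z-\hat az=(1-\theta)(aw+be)-\nu\mI_Hw+\nu(z-\mI_Hz).
\]
By \eqref{eq:approx}, the norm of the right-hand side has integral at most $C_\tau(\eps_m+H)E(s)$ over $[s,s+\tau]$. Since $\eps_m+H\le Cm^{-1/2}$, Duhamel's formula with $U_{\hat a}$ gives the second claim.
\end{proof}

% ===========================================================================
\section{Main results}\label{sec:main}
% ===========================================================================

After a short proof of well-posedness, we establish the two main results. The first identifies the limit of the nudged solution on each side of $\theta=1/2$. The second shows that, below the threshold, synchronization is exceptional.

\subsection{Well-posedness of the nudged system}

\begin{theorem}\label{thm:wellposed}
Fix a truth, a grid, $\mu,\nu\ge0$ and $0\le\theta<1$. Every guess in $L^\infty\times L^\infty$ generates a unique solution of \eqref{eq:nudged}, which is global and bounded. For $t>0$, the map $X(0)\mapsto X(t)$ is continuously differentiable with values in $\mC\times\mC$. If the guess synchronizes, then $\Vert X(t)-(u,v)(t)\Vert\to0$.
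\end{theorem}

\begin{proof}
The reaction is polynomial and $\mI_H$ is bounded on $L^\infty$. The contraction principle therefore gives a unique local solution, which depends smoothly on the guess and continues as long as it stays bounded. In this proof, constants may depend on everything except time.

Testing the first equation with $\tu$ gives
\[
\frac{\dd}{\dd t}\Vert\tu\Vert_{L^2}^2+2d_u\Vert\nabla\tu\Vert_{L^2}^2+F\Vert\tu\Vert_{L^2}^2\le C .
\]
The sum $W=\tu+\tv$ satisfies
\[
\mL W+\nu\mI_HW=(d_u-d_v)\Delta\tu+F+k\tu+(1-\theta)\mu\mI_H(u-\tu)+\nu\mI_H(v+\tu).
\]
Testing with $W$ gives $\frac{\dd}{\dd t}\Vert W\Vert_{L^2}^2+\kappa\Vert W\Vert_{L^2}^2\le C(1+\Vert\tu\Vert_{H^1}^2)$. Adding a small multiple of this inequality to the previous one, we find that $\tu$ and $\tv$ are bounded in $L^2$.

Since $\Vert\mI_H\phi\Vert\le H^{-1}\Vert\phi\Vert_{L^2}$, the feedback terms are bounded in $L^\infty$. Comparison in the first equation then bounds $\tu$, so that $|\mL\tv|\le C(1+\tv^2)$. Duhamel's formula and \eqref{eq:smoothing} with $(p,r)=(1,4)$ bound $\tv$ in $L^4$. The same argument with $(p,r)=(2,\infty)$ bounds it in $L^\infty$.

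By \eqref{eq:heat}, the gradients of $X$ and of the truth are bounded for $t\ge1$. The last claim now follows from \eqref{eq:interp}.
\end{proof}

\subsection{The limit of the nudged solution}

In this subsection $\nu=0$. We set
\[
q\coloneqq\min\Big\{1,\frac\theta{1-\theta}\Big\},\qquad Q\coloneqq\max\Big\{1,\frac\theta{1-\theta}\Big\}.
\]
These are the roots of $(1-\theta)r^2-r+\theta$. In particular,
\begin{equation}\label{eq:roots}
(1-\theta)(q+Q)=1,\qquad2(1-\theta)q=1-|1-2\theta| .
\end{equation}

\begin{theorem}[The truth or its scaled copy]\label{thm:limit}
Let $\nu=0$ and $\theta\in[0,1)\setminus\{1/2\}$. Fix
\[
M\ge1,\qquad q<\rho<Q,\qquad0<\gamma<|1-2\theta|\,\kappa .
\]
There are $\delta,m_0,C>0$, depending only on $\theta,M,\rho,\gamma$ and the coefficients, such that the following holds for $m\ge m_0$ and for every truth with bound $M$. Call a guess \emph{admissible} if
\begin{equation}\label{eq:admissible}
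\Vert\tu_0\Vert\le M,\qquad\Vert\tv_0\Vert\le M,\qquad\tv_0+\theta(\tu_0-u_0)\le\rho v_0+\delta .
\end{equation}
\begin{enumerate}
\item[(i)] For every admissible guess and all $t\ge0$,
\[
\Vert\tu(t)-u(t)\Vert+\Vert\tv(t)-q\,v(t)\Vert\le C\e^{-\gamma t}+C\,\frac{\log m}m .
\]
\item[(ii)] For any two admissible guesses, $\Vert X_1(t)-X_2(t)\Vert\le C\e^{-\gamma t}\Vert X_1(0)-X_2(0)\Vert$.
\item[(iii)] If $\theta>1/2$, every admissible guess synchronizes, and
\[
\Vert\tu(t)-u(t)\Vert+\Vert\tv(t)-v(t)\Vert\le C\e^{-\gamma t}\big(\Vert\tu_0-u_0\Vert+\Vert\tv_0-v_0\Vert\big).
\]
\end{enumerate}
\end{theorem}

The guess $(0,0)$ is admissible for every truth. For $\theta=0$, part (i) says that the autocatalyst of the nudged model is eventually of size $O(\eps_m)$. For $0<\theta<1/2$, it says that $\frac{1-\theta}\theta\tv$ tracks $v$ within $O(\eps_m)$, although $\tv$ has the wrong amplitude.

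The proof uses the operator associated with \eqref{eq:formal},
\[
\mP[y]\coloneqq\mL y-(1-\theta)uy^2-\theta uv^2 .
\]
For a function $r$ of time alone, $\mL v=uv^2$ gives
\begin{equation}\label{eq:multiple}
\mP[rv]=r'v-(1-\theta)(r-q)(r-Q)\,uv^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We apply Lemma~\ref{lem:reduction} to $(e,f)=(\tu-u,\tv-v)$ with $s=0$, and we set $y\coloneqq v+z$. Then $\tv=y+w$, and
\begin{equation}\label{eq:y}
\mP[y]=g\coloneqq(1-\theta)(\tu\tv^2-uy^2),\qquad y(0)=\tv_0+\theta(\tu_0-u_0).
\end{equation}
Note that $\Vert e(0)\Vert\le2M$ and $\Vert y(0)\Vert\le3M$. We fix the constants
\begin{gather*}
\chi\coloneqq(1-\theta)(\rho-q)(Q-\rho)>0,\qquad A\coloneqq1+\rho^2/\chi,\qquad\beta_1\coloneqq(1-\theta)(\rho+q),\\
\delta\coloneqq\min\Big\{\frac12,\ \frac\kappa{4A},\ \frac{(1-\beta_1)\kappa}8\Big\},\qquad B\coloneqq(\rho+3)M+4C_2M+3 .
\end{gather*}
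Here $\beta_1<1$ by \eqref{eq:roots}. Below, $C$ has the dependence stated in the theorem, and $m_0\ge m_*$ is enlarged finitely many times.

\textbf{Uniform bound.} Suppose that $\Vert\tu\Vert,\Vert\tv\Vert\le B$ on an interval $[0,t_1]$. This holds for small $t_1$. On this interval $\Vert N\Vert\le C$, so \eqref{eq:eta} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:small}
\eta(t)\le2M\Gamma(t)+C\eps_m,\qquad\Vert g(t)\Vert\le C\eta(t).
\end{equation}
Consequently, for $m\ge m_0$,
\[
h(t)\coloneqq\int_0^t\e^{-\kappa(t-s)/2}\Vert g(s)\Vert\dd s\le C\eps_m\le\delta .
\]
Let $\sigma\coloneqq\delta+h$, so that $\delta\le\sigma\le2\delta$. By the Young inequality, $0\le u\le1$, and $A\sigma\le\kappa/2$,
\begin{align*}
\mP[\rho v+\sigma]&=\sigma'+\kappa\sigma+u\big(\chi v^2-2(1-\theta)\rho v\sigma-(1-\theta)\sigma^2\big)\\
&\ge\sigma'+\kappa\sigma-A\sigma^2\ge\sigma'+\tfrac12\kappa\sigma\ge\Vert g\Vert .
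\end{align*}
Thus $\rho v+\sigma$ is a supersolution of \eqref{eq:y}. By \eqref{eq:admissible}, it lies above $y$ at $t=0$. In the other direction, $\mL y\ge-\Vert g\Vert$. Comparison yields
\begin{equation}\label{eq:trap}
-3M-\delta\le y\le\rho v+2\delta .
\end{equation}
Together with \eqref{eq:small}, this gives
\[
\max\{\Vert\tu\Vert,\Vert\tv\Vert\}\le(\rho+3)M+1+\eta\le B-2+C\eps_m\le B-1
\]
on $[0,t_1]$. By continuity, the bound $B$ is never reached. Hence \eqref{eq:small} and \eqref{eq:trap} hold for all $t\ge0$.

\textbf{Convergence to $qv$.} By \eqref{eq:multiple}, $\mP[qv]=0$. The function $\xi\coloneqq y-qv$ therefore solves
\begin{equation}\label{eq:xi}
\mL\xi=a_0\xi+g,\qquad a_0\coloneqq(1-\theta)u(y+qv).
\end{equation}
By \eqref{eq:trap}, $a_0\le\beta_1uv+2\delta$. Lemma~\ref{lem:powers}(i) and the choice of $\delta$ give $\Vert U_{a_0}(t,s)\Vert\le C\e^{-\gamma_1(t-s)}$, with $\gamma_1\coloneqq(1-\beta_1)\kappa/2$. Duhamel's formula, \eqref{eq:small} and \eqref{eq:Gamma} then give
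\begin{equation}\label{eq:rough}
\Vert\tu(t)-u(t)\Vert+\Vert\tv(t)-qv(t)\Vert\le\eta(t)+\Vert\xi(t)\Vert\le C\e^{-\gamma_1t}+C\eps_m .
\end{equation}

\textbf{Improvement of the rate.} Let $\beta\coloneqq1-|1-2\theta|$. Choose $\delta'>0$ so that $\gamma'\coloneqq(1-\beta)\kappa-2\delta'>\gamma$. By \eqref{eq:roots}, we have $a_0=\beta uv+(1-\theta)u\xi$. By \eqref{eq:rough}, there is a time $t_0$, with the same dependence as $C$, such that $a_0\le\beta uv+\delta'$ for $t\ge t_0$ and $m\ge m_0$. We apply Lemma~\ref{lem:powers}(i) to \eqref{eq:xi} again, starting from $t_0$. This gives \eqref{eq:rough} with $\gamma'$ in place of $\gamma_1$, which proves (i).

\textbf{Contraction.} Now let $(e,f)=X_1-X_2$ for two admissible guesses, with $a$ and $b$ as in \eqref{eq:ab}. Then $|a|,|b|\le2B^2$. By (i) and \eqref{eq:roots}, after enlarging $t_0$ and $m_0$, we have $(1-\theta)a\le\beta uv+\delta'$ for $t\ge t_0$. For $s\ge t_0$ and $\tau\ge1$, Lemmas~\ref{lem:step} and~\ref{lem:powers}(i) give
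\[
E(s+\tau)\le\big((1+M/\delta')\e^{-\gamma'\tau}+C_\tau m^{-1/2}\big)E(s).
\]
We choose first $\tau$, and then $m_0$, so that the factor on the right is at most $\e^{-\gamma\tau}$. Iteration, together with the first claim of Lemma~\ref{lem:step}, proves (ii).

Finally, if $\theta>1/2$, then $\rho>q=1$ and the guess $(u_0,v_0)$ is admissible. So (iii) is a special case of (ii).
\end{proof}

The upper limit $Q$ on $\rho$ cannot be raised.

\begin{proposition}\label{prop:overshoot}
Let $\nu=0$ and $0\le\theta<1$. Fix a persistent truth and a bounded guess with $\tv_0+\theta(\tu_0-u_0)\ge\rho v_0$ for some $\rho>Q$. Then there is $t_*<\infty$ such that $\sup_{t\le t_*}\Vert\tv(t)\Vert\to\infty$ as $m\to\infty$.
\end{proposition}

\begin{proof}
Let $r=\rho$ on $[0,1]$, and let $r'=(1-\theta)c_*^2(r-q)(r-Q)$ afterward. This function blows up at a finite time $t_*>1$. By \eqref{eq:multiple} and Lemma~\ref{lem:harnack}(ii), we have $\mP[rv]\le0$ on $[0,t_*)$.

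Suppose that $\tv$ stays uniformly bounded on $[0,t_*]$ along a sequence with $m\to\infty$. The first claim of Lemma~\ref{lem:step}, with $a=u(\tv+v)$ and $b=\tv^2$, bounds $\tu$ as well. Define $y$ and $g$ as in \eqref{eq:y}. Lemma~\ref{lem:reduction} shows that $\Vert y\Vert\le C$ on $[0,t_*]$ and that $\int_0^{t_*}\Vert g\Vert\dd s\le C\eps_m$. The function $rv-y$ is nonpositive at $t=0$ and satisfies
\[
\mL(rv-y)\le(1-\theta)u(rv+y)(rv-y)+\Vert g\Vert .
\]
For each $t<t_*$, comparison gives $r(t)v(t)\le y(t)+C_t\eps_m$, with $C_t$ independent of $m$. Letting $m\to\infty$, we obtain $c_*r(t)\le C$ for $1\le t<t_*$. This contradicts the blow-up of $r$.
\end{proof}

\subsection{Generic failure below the threshold}

For $\theta<1/2$, Theorem~\ref{thm:limit} leaves open what happens to guesses that are very close to the truth. We now show that accuracy of the guess does not help. Recall that a set is \emph{meagre} if it is a countable union of nowhere dense sets. In a Banach space, the complement of such a set is dense.

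\begin{theorem}[Generic failure]\label{thm:failure}
Let $0\le\theta<1/2$, $M\ge1$, and
\[
0\le\nu<(1-2\theta)\kappa,\qquad0<\gamma<(1-2\theta)\kappa-\nu .
\]
There is $m_1$, depending only on these numbers, the coefficients and $D$, such that the following holds for $m\ge m_1$ and for every persistent truth with bound $M$.
\begin{enumerate}
\item[(i)] The linearization of \eqref{eq:nudged} along the truth has a solution $Y$ with
\[
\limsup_{t\to\infty}t^{-1}\log\Vert Y(t)\Vert\ge\gamma .
\]
\item[(ii)] In each of the spaces $L^\infty\times L^\infty$ and $\mC\times\mC$, the guesses that synchronize form a meagre set.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first provides a cone that the error system expands. It uses the Harnack inequality in the manner of the theory of exponential separation \cite{HPS}. For $\alpha\in(0,1)$, let
\[
\mK\coloneqq\Big\{(e,f)\in\mC\times\mC:\ \min_{\overline D}(f+\theta e)>\alpha\big(\Vert e\Vert+\Vert f\Vert\big)\Big\}.
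\]
This is an open cone, and it contains $(0,1)$.

\begin{lemma}\label{lem:cone}
Under the assumptions of Theorem~\ref{thm:failure}, there are $\delta,\alpha\in(0,1)$, $\tau\ge1$ and $m_1$, with the dependence stated there, such that the following holds for $m\ge m_1$ and $s\ge1$. Let $(e,f)$ solve \eqref{eq:error} on $[s,s+\tau]$ with $N=af+be$, where
\begin{equation}\label{eq:near}
|a-2uv|\le\delta,\qquad|b-v^2|\le\delta .
\end{equation}
Put $\ell(t)\coloneqq\min(f(t)+\theta e(t))$. If $(e,f)(s)\in\mK$, then $(e,f)(s+\tau)\in\mK$ and $\ell(s+\tau)\ge\e^{\gamma\tau}\ell(s)$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with $\lambda\coloneqq(1-2\theta)\kappa-\nu-\delta>\gamma$. Then choose $\tau\ge1$ with $(c_*/M)^2\e^{\lambda\tau}\ge2\e^{\gamma\tau}$. The potential $\hat a=(1-\theta)a-\nu$ satisfies
\[
\hat a\ge2(1-\theta)uv-(\nu+\delta),\qquad|\hat a|\le2M+1+\nu .
\]
Let $c$ be the constant of Lemma~\ref{lem:harnack}(i) for the latter bound, and take $\alpha\coloneqq c/4$.

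Set $\zeta\coloneqq U_{\hat a}(s+\tau,s)(f(s)+\theta e(s))$. Lemma~\ref{lem:powers}(ii) with $\beta=2(1-\theta)$ and Lemma~\ref{lem:harnack}(i) give
\[
\min\zeta\ge2\e^{\gamma\tau}\ell(s)>0,\qquad\max\zeta\le c^{-1}\min\zeta .
\]
We have $E(s)<\ell(s)/\alpha$. If $m_1\ge m_*$ is so large that $C_\tau m_1^{-1/2}\le\alpha$, then Lemma~\ref{lem:step} gives
\[
\Vert e(s+\tau)\Vert+\Vert f(s+\tau)-\zeta\Vert\le\ell(s)\le\tfrac12\min\zeta .
\]
It follows that $\ell(s+\tau)\ge\frac12\min\zeta\ge\e^{\gamma\tau}\ell(s)$. Moreover,
\[
E(s+\tau)\le\max\zeta+\tfrac12\min\zeta\le\frac3c\,\ell(s+\tau)<\frac1\alpha\,\ell(s+\tau),
\]
so $(e,f)(s+\tau)\in\mK$.
\end{proof}

The second lemma is a classical consequence of backward uniqueness \cite{BT,Henry}. We include its short proof.

\begin{lemma}\label{lem:dense}
Let $\Phi(t,s)$ be the evolution operator of the linearization of \eqref{eq:nudged} along a bounded solution. For $t>s$, it is bounded from $L^2\times L^2$ to $\mC\times\mC$, and $\Phi(t,s)(\mC\times\mC)$ is dense in $L^2\times L^2$.
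\end{lemma}

\begin{proof}
In $L^2\times L^2$ the system reads $Y'=-\mathcal AY+\mathcal B(t)Y$. Here $\mathcal A=\operatorname{diag}(-d_u\Delta,-d_v\Delta)$ is self-adjoint and nonnegative, and the operator norm of $\mathcal B(t)$ is bounded by a constant $b_0$. The first claim follows from the Gronwall inequality in $L^2$, Duhamel's formula and \eqref{eq:smoothing} with $(p,r)=(2,\infty)$.

For the second, it suffices to show that the adjoint of $\Phi(t,s)$ is injective. After time reversal, the adjoint equation has the same form. Let $Y$ be a solution of it with nonzero initial value. At positive times, as long as $Y\ne0$, the quotient $\Lambda=(\mathcal AY,Y)/\Vert Y\Vert_{L^2}^2$ satisfies
\[
\tfrac12\Lambda'\,\Vert Y\Vert_{L^2}^2=-\Vert\mathcal AY-\Lambda Y\Vert_{L^2}^2+(\mathcal BY,\mathcal AY-\Lambda Y)\le\tfrac14b_0^2\Vert Y\Vert_{L^2}^2 .
\]
So $\Lambda$ grows at most linearly. Since $(\log\Vert Y\Vert_{L^2})'\ge-\Lambda-b_0$, the solution cannot vanish in finite time.
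\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Take $\delta,\alpha,\tau,m_1$ from Lemma~\ref{lem:cone}. Choose $\delta_0>0$ so that the functions $a,b$ in \eqref{eq:ab} satisfy \eqref{eq:near} whenever $X_1$ and $X_2$ lie within $\delta_0$ of the truth. In either of the two spaces, and for integers $n\ge1$, define
\[
\Sigma_n\coloneqq\big\{X(0):\ \Vert X(t)-(u,v)(t)\Vert\le\delta_0\text{ for all }t\ge n\big\}.
\]
By Theorem~\ref{thm:wellposed}, these sets are closed, and their union contains every guess that synchronizes.

\textbf{Reaching the cone.} Let $X(0)\in\Sigma_n$, and let $\Phi$ be the evolution operator of the linearization along $X$. Lemma~\ref{lem:cone} gives $\Phi(n+\tau,n)(0,1)\in\mK$. By Lemma~\ref{lem:dense}, the preimage of $\mK$ under $\Phi(n+\tau,n)$ is then a nonempty open subset of $L^2\times L^2$, and it meets $\Phi(n,0)(\mC\times\mC)$. Hence there is $\phi\in\mC\times\mC$ with
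\begin{equation}\label{eq:reach}
\Phi(n+\tau,0)\phi\in\mK .
\end{equation}

\textbf{Linear instability.} We apply \eqref{eq:reach} to the truth itself, with $n=1$. Iterating Lemma~\ref{lem:cone} shows that $Y(t)=\Phi(t,0)\phi$ satisfies (i).

\textbf{The sets $\Sigma_n$ have empty interior.} Suppose that $X(0)$ is an interior point of $\Sigma_n$, and choose $\phi$ as in \eqref{eq:reach}. Let $X_\eps$ be the solution with guess $X(0)+\eps\phi$. For small $\eps>0$, this guess lies in $\Sigma_n$, and
\[
X_\eps(n+\tau)-X(n+\tau)=\eps\big(\Phi(n+\tau,0)\phi+o(1)\big)\in\mK .
\]
The difference $X_\eps-X$ solves \eqref{eq:error}, and \eqref{eq:near} holds for all $t\ge n$. By Lemma~\ref{lem:cone}, its norm is unbounded. But its norm is at most $2\delta_0$ for $t\ge n$. This contradiction proves (ii).
\end{proof}

% ===========================================================================
\section{Explicit examples}\label{sec:examples}
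% ===========================================================================

We test the results on constant equilibria, where the relevant quantities can be computed by hand. If $F>4\kappa^2$, then \eqref{eq:gs} has two persistent constant solutions $(u_\pm,v_\pm)$. They are given by
\[
u_\pm v_\pm=\kappa,\qquad\kappa v_\pm^2-Fv_\pm+F\kappa=0,\qquad v_-^2<F<v_+^2 .
\]
On constant perturbations $\mI_H$ is the identity, and the linearization of \eqref{eq:nudged} is the matrix
\[
J=\begin{pmatrix}-F-v_\pm^2-\mu&-2\kappa\\ v_\pm^2+\theta\mu&\kappa-\nu\end{pmatrix}.
\]
With $\lambda\coloneqq(1-2\theta)\kappa-\nu$, we have
\[
\operatorname{tr}J=k-v_\pm^2-\mu-\nu,\qquad\det J=\kappa(v_\pm^2-F)+\nu(F+v_\pm^2)-\mu\lambda .
\]

\emph{The rates are optimal.} One eigenvalue of $J$ tends to $\lambda$ as $\mu\to\infty$. For arbitrary perturbations, Lemma~\ref{lem:step} with $\tau=1$ gives $E(s+1)\le(\e^\lambda+Cm^{-1/2})E(s)$. The top Lyapunov exponent therefore tends to $\lambda$ as $m\to\infty$. So the ranges of $\gamma$ in Theorem~\ref{thm:limit}(iii) and Theorem~\ref{thm:failure}, and the range of $\nu$ in the latter, cannot in general be extended beyond their endpoints.

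\emph{The critical value.} For $\theta=1/2$ and $\nu=0$, we have $\det J<0$ at $(u_-,v_-)$. This truth is unstable for every gain and every grid.

\emph{The residual error is real.} For $\theta=\nu=0$ and the zero guess, $\tv\equiv0$ and $\tu-u_\pm\to F(1-u_\pm)/(F+\mu)$. When $m=\mu$, the last term in Theorem~\ref{thm:limit}(i) is thus optimal up to the logarithm.

\emph{Exact data can do harm.} Take $d_u=d_v$, $F=0.1$ and $k=0.05$. With $\mu=\nu=0$, the matrix $J$ at $(u_+,v_+)$ has negative trace and positive determinant. This equilibrium is then asymptotically stable for \eqref{eq:gs}, so an open set of guesses recovers it with no data at all. By Theorem~\ref{thm:failure}, standard nudging of the reactant with a large gain on a fine grid leaves only a meagre set of successful guesses.

% ===========================================================================
\section{Conclusion}\label{sec:conclusion}
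% ===========================================================================

For a large gain and a fine grid, the outcome of nudging with reactant data is decided by the fraction $\theta$ of the correction that is charged to the autocatalyst. Above $1/2$, admissible guesses converge to the truth. Below $1/2$, they approach a copy of it in which $v$ is multiplied by $\theta/(1-\theta)$, and a persistent truth is recovered only from a meagre set of guesses. The standard scheme is the member of this family whose copy has amplitude zero. For admissible guesses, the observed misfit is eventually $O(m^{-1}\log m)$ on both sides of the threshold, so a small misfit does not certify the reconstruction.

Our results have three limits. We have not optimized $m_0$ and $m_1$, and we make no claim for grids as coarse as those in the experiments of \cite{R}. We treat the continuous nudged system with exact data, and not its fully discrete version or noisy observations. At $\theta=1/2$ the leading-order rate vanishes, and we do not classify the behavior there.

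It would also be natural to study other kinetics. For the reaction rate $uv^p$ with $p>1$, the formal computation \eqref{eq:formal} leads to the equation $r=\theta+(1-\theta)r^p$ for the amplitude of the copy. This suggests the threshold $1-1/p$, which we have proved only for $p=2$.

\end{document}
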